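# The Mind Change Cost of Consistent Bayes Net Learning from Mixed Dependency and Independency Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Schulte, Luo and Greiner showed that a Bayes net structure over $n$ variables can be identified with $\binom n2$ mind changes from dependency data alone, or from independency data alone, by a learner that may answer "no guess". This paper asks whether such a bound survives when the two data types are mixed and the learner must always hold a conjecture that agrees with the data. Either change by itself leaves the bound quadratic. For deterministic learners subject to both, we prove the following worst-case results. (1) If conjectures are Bayes nets, the mind change complexity is $\Theta(n^22^n)$: a constant fraction of all conditional independence tests can each force a retraction. (2) If conjectures are arbitrary probability distributions, at least $2^{\lfloor (n-2)/4\rfloor}-1$ mind changes are needed, even when the target is a directed path plus isolated nodes. (3) If conjectures are strings of $B\ge n^2$ bits, under the best possible interpretation fixed in advance, the complexity is $2^{\Theta(\log n+n^3/B)}$. Majority votes of Bayes nets attain this trade-off. Hence a polynomial mind change bound requires conjectures of $\Omega(n^3/\log n)$ bits, and it requires some conjectures that no probability distribution satisfies.

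## 1. Introduction

A mind change bound tells the user of a learning method how often its conclusions may have to be withdrawn. Schulte, Luo and Greiner [16] obtained such bounds for constraint-based learning of Bayes net (BN) structure in Gold's paradigm [8]. Their learner reads either the conditional dependencies of an unknown directed acyclic graph (DAG) on $n$ nodes, or its conditional independencies. There are

$$N=\binom n2 2^{n-2}$$

possible independence tests, yet $\binom n2$ mind changes suffice for either data type.

Two features of their model invite improvement, and both are discussed in [16, Secs. 1 and 3.2]. The learner sees only one data type, whereas many constraint-based methods use both. And the optimal learner may answer "no guess", which leaves the user without a model. One would like a learner that reads both types and always offers a model that fits them. We call such data *mixed* and such a learner *consistent*.

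Each improvement is cheap by itself. On mixed data, a learner that may abstain can wait for all $N$ answers and never change its mind. On one data type, consistency costs at most a factor of two. We show that the cost of making both improvements depends on what the learner may conjecture, and that it is exponential if the conjectures are graphs or distributions. Table 1 gives the bounds.

| Data | Conjectures | Mind changes | Result |
|---|---|---|---|
| one type | DAGs | at most $2\binom n2$ | Proposition 4 |
| mixed | unrestricted | $(1+o(1))\binom n2$ | Proposition 5 |
| mixed | DAGs | between $(\frac1{16}-o(1))N$ and $N$ | Theorem 8 |
| mixed | probability distributions | $2^{\Theta(n)}$ | Theorem 12 |
| mixed | best encoding in $B\ge n^2$ bits | $2^{\Theta(\log n+n^3/B)}$ | Theorem 14 |

*Table 1: Worst-case mind change complexity for deterministic consistent learners. The target is always a DAG. The first two rows are simple baselines.*

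The lower bounds use no complexity assumptions and allow unlimited time and working memory. They also need very little mixing. Theorem 8 forces its mind changes with data that contain only five independencies, and Theorem 12 with data that contain only one dependency. The bound of Theorem 12 remains exponential even if each conjecture may contradict $2^{n/10}$ of the observed statements.

*Paper Organization.* Section 2 fixes notation. Section 3 defines the model, proves the two baselines, and gives the adversary argument used throughout. Sections 4, 5 and 6 treat conjectures that are DAGs, distributions and bit strings, respectively. Section 7 relaxes consistency.

*Related Work.* The closest work is [16]. Kelly and Mayo-Wilson [11] show that statistical methods can be forced to reverse a causal conclusion repeatedly. The number of independence tests needed to verify or learn a DAG is studied in [19, 7], and the case of unreliable answers in [10]. Lower bounds on the number of tests do not imply lower bounds on mind changes. For instance, Zhang, Shiragur and Uhler [19] use complete graphs with one edge deleted, and on that family a learner can guess the complete graph and change its mind once. Section 4 borrows these graphs and attaches four nodes that rule out this strategy.

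Consistent learning from mixed data is essentially learning from equivalence queries [1], and consistency is known to be costly in other settings [18]. Our adversary argument is Angluin's method of approximate fingerprints [2]. General combinatorial accounts of this method appear in [3, 9]. Our upper bounds apply known techniques: halving [4, 13] and the sampled majority votes of Bshouty et al. [5]. Section 6 also uses the standard randomized equality test of communication complexity [12]. Section 5 is related in spirit to Studený's inference rules with arbitrarily many premises [17], but we need exponentially many premises, each violated by at most one target DAG. The contribution of this paper is the three lower-bound constructions. We know of no earlier superpolynomial lower bound on equivalence queries or mind changes for the d-separation relations of DAGs.

## 2. Preliminaries: Mind Changes and Bayes Nets

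### 2.1. Texts and Mind Changes

A **text** for a set $L$ of statements is an infinite sequence that lists exactly the members of $L$, in any order, with repetitions and pauses allowed. A **learner** is a function from finite initial segments of texts to conjectures or the symbol ? ("no guess"). It **identifies** $L$ if on every text for $L$ its output is eventually always correct. It **changes its mind** when it replaces an output other than ? by a different output. Logarithms are to base 2, and $[t]=\{1,\dots,t\}$.

### 2.2. Bayes Nets and Conditional Independence

Let $\mathbf V$ be a set of $n\ge 6$ variables. A **query** consists of an unordered pair of distinct variables $X,Y$ and a set $\mathbf S\subseteq\mathbf V\setminus\{X,Y\}$. There are $N$ queries. Each has two possible answers, the **independency** $X\perp Y\mid\mathbf S$ and the **dependency** $X\not\perp Y\mid\mathbf S$. We call these **statements**, and each is the **negation** of the other. An empty $\mathbf S$ is omitted.

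In a DAG, every node counts as its own ancestor and descendant. An interior node of a path is a **collider** if both adjoining edges of the path point into it. A path is **open** given $\mathbf S$ if each collider has a descendant in $\mathbf S$ and no other interior node is in $\mathbf S$. The dependency $X\not\perp Y\mid\mathbf S$ is **true in** a DAG $G$ if some path between $X$ and $Y$ is open given $\mathbf S$. Otherwise the independency is true in $G$. This is the d-separation criterion.

We write $L_G$ for the set of statements true in $G$. DAGs with the same set $L_G$ have the same **pattern**, and in particular the same adjacencies. The following facts are standard [15, Ch. 3].

**Lemma 1.** *Let $G$ be a DAG with distinct nodes $X,Y$.*

1. *If $X$ and $Y$ are not adjacent, then $X\perp Y\mid\mathbf S$ is true in $G$ for some $\mathbf S$.*
2. *The dependency $X\not\perp Y$ is true in $G$ if and only if $X$ and $Y$ have a common ancestor.*
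3. *Let $X_1,\dots,X_n$ be a topological order and $i<j$. Then $X_i\not\perp X_j\mid\{X_1,\dots,X_{j-1}\}\setminus\{X_i\}$ is true in $G$ if and only if $X_i\to X_j$ is an edge.*

We need one law of probability. It follows from the contraction and decomposition properties of conditional independence [6, 15].

**Lemma 2.** *Conditional independence in any probability distribution, and d-separation in any DAG, satisfy the following rule for distinct $X,Y,Z\notin\mathbf S$:*

$$X\not\perp Y\mid\mathbf S\quad\Longrightarrow\quad X\not\perp Z\mid\mathbf S\ \ \text{ or }\ \ X\not\perp Y\mid\mathbf S\cup\{Z\}.\tag{1}$$

## 3. Consistent Bayes Net Learning from Mixed Data

### 3.1. Definition of the Model

A **mixed text** for $G$ is a text for $L_G$. In Gold's terminology it is an informant.

**Definition 3.** *A **conjecture** is a set of statements that contains exactly one answer to each query. A **hypothesis space** $\mathcal H$ is a set of conjectures. A learner is **consistent** if it never outputs ? and its conjecture always contains all statements seen so far.*

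*The number $\mathrm{MC}(\mathcal H)$ is the least $m$ such that some consistent learner with conjectures in $\mathcal H$ makes at most $m$ mind changes on every mixed text for every DAG over $\mathbf V$. It is infinite if there is no such learner.*

A mixed text eventually answers every query, so a consistent learner automatically identifies the target.

### 3.2. Discussion of the Model

*The Data.* With one data type there is a conjecture that the data can never refute, and it can take the place of "no guess".

**Proposition 4.** *From dependency data alone, and from independency data alone, some consistent learner that conjectures patterns identifies every pattern with at most $2\binom n2$ mind changes.*

*Proof.* For dependency data, let $\mu$ be the least number of edges in a pattern that agrees with the data. Output the pattern that attains $\mu$ if it is unique, and the complete graph otherwise. This is the learner of [16, Cor. 17] with ? replaced by the complete graph. That learner identifies every pattern, so this one does too, and it is consistent.

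The number $\mu$ never decreases, and it increases at most $\binom n2$ times. Each increase accounts for at most one mind change. While $\mu$ is constant, the set of minimizing patterns can only shrink, so the output changes at most once. It does not change while $\mu=0$. The total is at most $2\binom n2$.

For independency data, argue in the same way with the greatest number of edges, the empty graph, and [16, Cor. 19]. ■

*The Hypothesis Space.* If conjectures are unrestricted, the bound of [16] reappears asymptotically on mixed data.

**Proposition 5.** *Every $\mathcal H$ has $\mathrm{MC}(\mathcal H)\ge\binom n2$. If $\mathcal H$ contains all conjectures, then $\mathrm{MC}(\mathcal H)\le\binom n2+\log n!$.*

*Proof.* Fix an order of $\mathbf V$. Every combination of answers to the $\binom n2$ queries in Lemma 1(3) is true in some DAG. Answer these queries one at a time, each time contradicting the current conjecture. This proves the lower bound.

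For the upper bound, answer each query by a majority vote of all DAGs that agree with the data, with ties broken in a fixed way. Keep this conjecture until it is refuted, and then vote again. Each refutation eliminates at least half of the DAGs that took part in the last vote. There are at most $n!\,2^{\binom n2}$ DAGs, and the target is never eliminated. ■

*Determinism.* As in [16], our learners are deterministic, and this restriction matters. If the text is fixed before a learner tosses its coins, choosing at random among the surviving DAGs after each refutation gives $O(n^2)$ expected mind changes (cf. [14]). Our adversaries use only the current conjecture. The lower bounds therefore do apply to randomized learners when the data may be chosen in response to their conjectures, as when an investigator tests the implications of the current model.

### 3.3. An Adversary Argument

The next definition is a form of Angluin's approximate fingerprint property [2].

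**Definition 6.** *Let $0<\varepsilon\le1$. An **$\varepsilon$-trap** for $\mathcal H$ consists of a finite nonempty family $\mathcal G$ of DAGs and a set $F$ of statements such that:*

1. *every statement in $F$ is true in every member of $\mathcal G$, and*
2. *every $h\in\mathcal H$ with $F\subseteq h$ contains a statement that is true in at most $\varepsilon|\mathcal G|$ members of $\mathcal G$.*

**Lemma 7.** *Suppose that $(\mathcal G,F)$ is an $\varepsilon$-trap for $\mathcal H$. Then every consistent learner with conjectures in $\mathcal H$ makes at least $1/\varepsilon-1$ mind changes on some mixed text for a member of $\mathcal G$.*

*Proof.* First present $F$. Then repeat the following step $m=\lceil1/\varepsilon\rceil-1$ times: choose a statement of the current conjecture as in condition 2, and present its negation. Each step eliminates at most $\varepsilon|\mathcal G|$ members of $\mathcal G$. Since $m\varepsilon<1$, the data remain true in some member throughout. By consistency, each conjecture contains $F$, so the next step is possible, and each step forces a mind change. Finally, extend the data to a mixed text for a surviving member. ■

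## 4. The Mind Change Complexity of Conjecturing Bayes Nets

Let $\mathcal H_{\rm DAG}=\{L_G: G\text{ is a DAG over }\mathbf V\}$. A consistent learner that keeps each conjecture until it is refuted makes at most $N$ mind changes, because every refutation answers a new query. The next theorem shows that no way of choosing the DAGs improves on this by more than a constant factor.

**Theorem 8.** $\displaystyle \binom{n-4}{2}2^{n-6}-1\ \le\ \mathrm{MC}(\mathcal H_{\rm DAG})\ \le\ \binom n2 2^{n-2}.$

*Proof.* It remains to prove the lower bound. Choose four variables $A_1,A_2,C_1,C_2$, and let $\mathbf M$ consist of the other $n-4$. Let $F$ consist of the seven statements

$$A_1\not\perp C_1,\qquad A_2\not\perp C_2,\qquad A_1\perp C_1\mid\mathbf M,\qquad A_2\perp C_2\mid\mathbf M,$$

$$A_1\perp A_2,\qquad A_1\perp C_2,\qquad A_2\perp C_1.$$

These statements force an edge to be missing inside $\mathbf M$, but they give no information about its endpoints or about the set that separates them.

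**Assertion 9.** *Every DAG in which $F$ is true has two distinct nonadjacent nodes in $\mathbf M$.*

*Proof.* For $i=1,2$, there is a path without colliders between $A_i$ and $C_i$. It is not open given $\mathbf M$, so it contains a node $X_i\in\mathbf M$. The path has the form

$$A_i\leftarrow\cdots\leftarrow T_i\to\cdots\to C_i,$$

where $T_i$ may be an endpoint. Thus $T_i$ is an ancestor of both $A_i$ and $X_i$, and $X_i$ is an ancestor of $A_i$ or of $C_i$.

Suppose that $X_1$ is an ancestor of $X_2$, which includes the case $X_1=X_2$. Then $T_1$ is a common ancestor of $A_1$ and one of $A_2,C_2$. By Lemma 1(2), this contradicts $F$. By symmetry, $X_2$ is not an ancestor of $X_1$. So $X_1$ and $X_2$ are distinct and nonadjacent. ■

For each query $q=\langle X,Y,\mathbf S\rangle$ over $\mathbf M$, fix an order of its pair and define a DAG $G_q$ as follows.

1. List $\mathbf M$ with the members of $\mathbf S$ first, then $X$, then $Y$, then the rest.
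2. Include every forward edge within $\mathbf M$ except $X\to Y$.
3. Add the edges $A_1\to X\to C_1$ and $A_2\to Y\to C_2$.

Let $\mathcal G$ be this family. It has $\binom{n-4}2 2^{n-6}$ members.

**Assertion 10.** *The set $F$ is true in every $G_q$. If $U,W\in\mathbf M$ are distinct and $\mathbf T\subseteq\mathbf V\setminus\{U,W\}$, then $U\perp W\mid\mathbf T$ is true in at most one $G_q$.*

*Proof.* The paths added in step 3 give the two dependencies. The only neighbor of $C_i$ is its parent in $\mathbf M$, which is a noncollider on every path from $A_i$ to $C_i$. Hence $A_i\perp C_i\mid\mathbf M$. The nodes $A_1,A_2$ have no parents, and neither of $X,Y$ is an ancestor of the other. The remaining three statements follow from Lemma 1(2).

Now let $U\perp W\mid\mathbf T$ be true in $G_q$. Then $\{U,W\}=\{X,Y\}$, since all other pairs in $\mathbf M$ are adjacent. A node $Z\in\mathbf S\setminus\mathbf T$ would give the open path $X\leftarrow Z\to Y$. A node $Z\in(\mathbf T\cap\mathbf M)\setminus\mathbf S$ would give the open path $X\to Z\leftarrow Y$. So $\mathbf S=\mathbf T\cap\mathbf M$, and $q$ is determined. ■

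By Assertion 9 and Lemma 1(1), every member of $\mathcal H_{\rm DAG}$ that contains $F$ contains an independency between two nodes of $\mathbf M$. By Assertion 10, $(\mathcal G,F)$ is a $(1/|\mathcal G|)$-trap. Lemma 7 completes the proof. ■

Every statement that the adversary uses to force a mind change after $F$ is a dependency.

## 5. The Mind Change Complexity of Conjecturing Probability Distributions

Assertion 9 depends on the conjecture being a DAG over $\mathbf V$. A learner might hope to escape by postulating hidden variables, or a distribution that is faithful to no graph. We show that the cost stays exponential for all such conjectures, even when the target is a Markov chain.

**Definition 11.** *A conjecture is **coherent** if it satisfies rule (1).*

By Lemma 2, the statements true in any probability distribution over $\mathbf V$ form a coherent conjecture. So do the statements about $\mathbf V$ that are true in a DAG with additional hidden nodes.

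**Theorem 12.** *Let $k=\lfloor(n-2)/4\rfloor$. The space of coherent conjectures has a $2^{-k}$-trap in which each DAG is a directed path plus isolated nodes. Hence every consistent learner with coherent conjectures makes at least $2^k-1$ mind changes on some mixed text for such a DAG.*

*Proof.* Use variables $X$ and $Y$, and variables $A_i^0,A_i^1,C_i^0,C_i^1$ for $i\in[k]$. For $z\in\{0,1\}^k$, let $G_z$ consist of the path

$$X\to A_1^{z_1}\to\cdots\to A_k^{z_k}\to C_1^{z_1}\to\cdots\to C_k^{z_k}\to Y,$$

with every other variable isolated. Let $\mathcal G$ be the family of these $2^k$ DAGs. Let $F$ consist of the single dependency $X\not\perp Y$ and all independencies that are true in every $G_z$.

The set $F$ includes two kinds of statement that we will use.

(a) $P\perp Y\mid\mathbf S$, whenever $P$ is $X$ or some $A_j^b$ with $j<i$, and $\mathbf S$ contains both $A_i^0$ and $A_i^1$. Indeed, in each $G_z$, either $P$ is isolated or its only path to $Y$ passes through the noncollider $A_i^{z_i}\in\mathbf S$.

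(b) $A_i^b\perp C_i^{1-b}\mid\mathbf S$, for all $i$, $b$ and $\mathbf S$. Indeed, in each $G_z$ one of these two nodes is isolated.

The path spells $z$ twice. We move the endpoint $X$ of the given dependency along the first copy. Each move yields one bit, which we record by conditioning on a node of the second copy.

**Assertion 13.** *Let $h\supseteq F$ be coherent. For each $i=0,\dots,k$ there are bits $z_1,\dots,z_i$ and a set $\mathbf S_i$ such that:*

1. *$h$ contains $P_i\not\perp Y\mid\mathbf S_i$, where $P_0=X$ and $P_i=A_i^{z_i}$ for $i\ge1$;*
2. *$\mathbf S_i$ contains only nodes $A_j^b$ and $C_j^b$ with $j\le i$;*
3. *$C_j^{1-z_j}\in\mathbf S_i$ for every $j\le i$.*

*Proof.* We use induction on $i$. For $i=0$, take $\mathbf S_0=\emptyset$.

Assume the assertion for $i-1$, and write $P=P_{i-1}$ and $\mathbf S=\mathbf S_{i-1}$. Apply (1) to $Y\not\perp P\mid\mathbf S$ with the new variable $A_i^0$. If the second alternative holds, apply (1) again with $A_i^1$. It follows that $h$ contains at least one of

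$$Y\not\perp A_i^0\mid\mathbf S,\qquad Y\not\perp A_i^1\mid\mathbf S\cup\{A_i^0\},\qquad Y\not\perp P\mid\mathbf S\cup\{A_i^0,A_i^1\}.$$

The third is excluded by (a). So $h$ contains $A_i^{z_i}\not\perp Y\mid\mathbf S'$ for some bit $z_i$, where $\mathbf S'$ is $\mathbf S$ or $\mathbf S\cup\{A_i^0\}$.

Apply (1) to this dependency with the new variable $C_i^{1-z_i}$. Then $h$ contains at least one of

$$A_i^{z_i}\not\perp C_i^{1-z_i}\mid\mathbf S',\qquad A_i^{z_i}\not\perp Y\mid\mathbf S'\cup\{C_i^{1-z_i}\}.$$

The first is excluded by (b). So we may take $\mathbf S_i=\mathbf S'\cup\{C_i^{1-z_i}\}$. ■

Consider the resulting statement $A_k^{z_k}\not\perp Y\mid\mathbf S_k$ of $h$. Let $z'\neq z$, say $z'_j=1-z_j$. In $G_{z'}$, either $A_k^{z_k}$ is isolated, or its only path to $Y$ passes through the noncollider $C_j^{z'_j}\in\mathbf S_k$. So the statement is false in every member of $\mathcal G$ except possibly $G_z$. Thus $(\mathcal G,F)$ is a $2^{-k}$-trap, and Lemma 7 applies. ■

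Every $L_G$ is the set of statements true in some distribution [15, Ch. 3], so the upper bound $N$ still applies. The mind change complexity of conjecturing distributions is therefore $2^{\Theta(n)}$. It also follows that, for large $n$, the learner of Proposition 5 must sometimes make conjectures that violate the laws of probability.

## 6. The Mind Change Complexity of Conjectures of Bounded Size

We now allow incoherent conjectures and restrict only their length. Define

$$\mathrm{MC}_B=\min\{\mathrm{MC}(\mathcal H):|\mathcal H|\le2^B\}.$$

This covers every representation of conjectures by $B$-bit strings whose interpretation is fixed before the data arrive. There are at most $3^{\binom n2}\le2^{n^2}$ DAGs, so $n^2$ bits suffice to name the target.

**Theorem 14.** *For all $B\ge n^2$,*

$$\log \mathrm{MC}_B=\Theta\!\left(\log n+\frac{n^3}{B}\right),$$

*where the implied constants are independent of $n$ and $B$.*

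We begin with the upper bound, which follows the sampling argument of [5]. A **committee** is a list of an odd number of DAGs. Its conjecture consists of the statements true in a majority of them.

**Proposition 15.** *For each integer $r\ge1$, some consistent learner that conjectures committees of size $2r-1$ makes at most $3n^2N^{1/r}$ mind changes.*

*Proof.* Put $\delta=1/(4N^{1/r})$. Let $\mathcal W$ be the set of DAGs that agree with the current data. Call a statement *rare* if it is true in fewer than $\delta|\mathcal W|$ of them. At most one answer to each query is rare.

Draw $2r-1$ members of $\mathcal W$ independently and uniformly. A given rare statement wins their vote with probability at most

$$\binom{2r-1}{r}\delta^r\le\frac{(4\delta)^r}{2}=\frac1{2N}.$$

By the union bound, some committee from $\mathcal W$ has no rare statement in its conjecture. The learner adopts the first such committee in a fixed enumeration, keeps it until it is refuted, and then chooses again. It is consistent because all members of a new committee agree with the data.

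A refuted statement was not rare when the committee was chosen. So between successive choices, $|\mathcal W|$ is multiplied by at most $1-\delta$. Since $\mathcal W$ always contains the target, the number of mind changes is at most $\delta^{-1}\binom n2\ln3\le3n^2N^{1/r}$. ■

The idea of the lower bound is as follows. A DAG can store $\ell$-bit fingerprints of about $n^2/\ell$ words, each of length about $n$, and a d-separation query can compare any word with one of these fingerprints. The data reveal the stored words but not the positions used for fingerprinting. A conjecture that is too short to list the words must accept a wrong word, and the adversary can refute this while giving away almost nothing about the positions.

**Proposition 16.** *Let $B\ge n^2$, and put*

$$t=\left\lfloor\frac{n-1}5\right\rfloor,\qquad \ell=\ell(n,B)=\left\lfloor\frac{t^3}{12B}\right\rfloor.$$

*Every hypothesis space $\mathcal H$ with $|\mathcal H|\le2^B$ has a $(3/4)^{\ell}$-trap.*

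*Proof.* The case $\ell=0$ is trivial, so assume $\ell\ge1$. Since $B\ge n^2$, we have $\ell\le t$. Put $g=\lfloor t/\ell\rfloor$, so that $g>t/(2\ell)$.

Choose a maximal set $K\subseteq\{0,1\}^t$ of words with pairwise Hamming distance greater than $t/4$. The balls of radius $t/4$ around these words cover $\{0,1\}^t$. By Hoeffding's inequality, each ball has at most $2^te^{-t/8}$ elements. Hence $|K|\ge e^{t/8}\ge2^{t/6}$.

A **table** is an array $x=(x_{ij})$ of words in $K$, indexed by $i\in[t]$ and $j\in[g]$. The number of tables is

$$|K|^{tg}\ \ge\ 2^{t^2g/6}\ >\ 2^{t^3/(12\ell)}\ \ge\ 2^B.\tag{2}$$

Use the following variables, of which there are at most $5t+1\le n$. All other variables are isolated.

1. A *root* $R$.
2. *Input variables* $Z_{a,b}$ for $a\in[t]$ and $b\in\{0,1\}$.
3. *Probe variables* $U_{j,u,b}$ for $j\in[g]$, $u\in[\ell]$ and $b\in\{0,1\}$.
4. *Output variables* $W_i$ for $i\in[t]$.

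Write $y(a)$ for the $a$th bit of a word $y$. For a table $x$ and a list of positions $p=(p_1,\dots,p_\ell)\in[t]^\ell$, let $G_{x,p}$ have the following edges.

1. $R\to Z_{a,b}$ for all $a,b$.
2. $Z_{p_u,b}\to U_{j,u,b}$ for all $j,u,b$.
3. $U_{j,u,b}\to W_i$ whenever $b\ne x_{ij}(p_u)$.

For $i\in[t]$, $j\in[g]$ and $y\in K$, let $s(i,j,y)$ be the independency

$$R\perp W_i\ \Big|\ \{Z_{a,b}:b\ne y(a)\}\cup\{U_{j',u,b}:j'\ne j\}.$$

This statement does not depend on $x$ or $p$.

**Assertion 17.** *The statement $s(i,j,y)$ is true in $G_{x,p}$ if and only if $y(p_u)=x_{ij}(p_u)$ for all $u\in[\ell]$.*

*Proof.* Only output variables can have two parents. They have no children and are not in the conditioning set. So an open path has no collider. Since $R$ has no parent, an open path from $R$ to $W_i$ is directed, and it has the form

$$R\to Z_{p_u,b}\to U_{j',u,b}\to W_i.$$

Its interior avoids the conditioning set exactly when $b=y(p_u)$ and $j'=j$. In that case its last edge is present exactly when $y(p_u)\neq x_{ij}(p_u)$. ■

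Say that a conjecture $h$ **lists** the table $x$ if, for all $i,j$ and all $y\in K$,

$$s(i,j,y)\in h\iff y=x_{ij}.$$

A conjecture lists at most one table. By (2), there is a table $x$ that no member of $\mathcal H$ lists. Fix this table and set

$$\mathcal G=(G_{x,p})_{p\in[t]^\ell},\qquad F=\{s(i,j,x_{ij}):i\in[t],\ j\in[g]\}.$$

By Assertion 17, $F$ is true in every member of $\mathcal G$.

Let $h\in\mathcal H$ contain $F$. Since $h$ does not list $x$, it contains some $s(i,j,y)$ with $y\in K$ and $y\ne x_{ij}$. The words $y$ and $x_{ij}$ agree in fewer than $3t/4$ positions. By Assertion 17, this statement is true in $G_{x,p}$ for at most a fraction $(3/4)^\ell$ of the lists $p$. So $(\mathcal G,F)$ is the required trap. ■

*Proof of Theorem 14.* Let $r$ be the largest integer with $(2r-1)n^2\le B$. Then $r\ge1$ and $B<(2r+1)n^2\le3rn^2$. There are at most $2^B$ committees of size $2r-1$. Since $N\le4^n$, Proposition 15 gives

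$$\mathrm{MC}_B\le3n^2\,2^{6n^3/B}.$$

For the lower bound, write $m=\mathrm{MC}_B$. Proposition 5 gives $m\ge n$. Proposition 16 and Lemma 7 give $m+1\ge(4/3)^\ell$, and so $m^2\ge\frac43(m+1)\ge(4/3)^{\ell+1}$. Since $n\ge6$, we have $t\ge n/10$, and hence $\ell+1\ge n^3/(12000B)$. Therefore

$$m^3\ge n\,(4/3)^{n^3/(12000B)}.$$

Taking logarithms proves the theorem. ■

**Corollary 18.**

1. *For $B=B(n)\ge n^2$, the number $\mathrm{MC}_B$ is bounded by a polynomial in $n$ if and only if $B=\Omega(n^3/\log n)$.*
2. *For odd $k$, committees of $k$ DAGs have mind change complexity $2^{\Theta(\log n+n/k)}$. No other fixed rule for combining $k$ DAGs improves the exponent by more than a constant factor.*

*Proof.* Part 1 is immediate from Theorem 14. For Part 2, the upper bound is Proposition 15. A fixed rule produces at most $2^{kn^2}$ conjectures, so the lower bound is Theorem 14 with $B=kn^2$. ■

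## 7. Learners That May Contradict Part of the Data

In the proof of Theorem 12, a learner could escape by ignoring one dependency. The next result shows that ignoring a limited amount of data is no general remedy. Call a learner **$e$-consistent** if it never outputs ? and each of its conjectures contradicts at most $e$ distinct statements seen so far.

**Theorem 19.** *Let $e\ge0$ be an integer, let $d=\lceil\log(2e+1)\rceil$, and suppose that $n-d\ge6$. Let $\Psi$ be an $e$-consistent learner.*

1. *If the conjectures of $\Psi$ are coherent, it makes at least $2^{\lfloor(n-d-2)/4\rfloor}/(e+1)-1$ mind changes on some mixed text. For $e\le2^{n/10}$, this is $\Omega(2^{n/8})$.*
2. *If the conjectures of $\Psi$ come from a space of size at most $2^B$, where $B\ge n^2$, it makes at least $(4/3)^{\ell(n-d,\,B+d)}/(e+1)-1$ mind changes on some mixed text.*

*Proof.* Set aside a set $\mathbf P$ of $d$ variables, which will be isolated in the target. Let $\mathbf V'=\mathbf V\setminus\mathbf P$. For a statement $s$ over $\mathbf V'$ and a set $\mathbf T\subseteq\mathbf P$, let $s^{\mathbf T}$ be $s$ with $\mathbf T$ added to its conditioning set. When $\mathbf P$ is isolated, $s$ and $s^{\mathbf T}$ have the same truth value.

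A conjecture $h$ over $\mathbf V$ has one **section** $h_{\mathbf T}=\{s:s^{\mathbf T}\in h\}$ for each of the $2^d\ge2e+1$ sets $\mathbf T$. Each section is a conjecture over $\mathbf V'$. Let $\mathcal H'$ be the set of all sections of conjectures of $\Psi$. In Part 1, all members of $\mathcal H'$ are coherent. In Part 2, $|\mathcal H'|\le2^{B+d}$. So Theorem 12 or Proposition 16 supplies an $\varepsilon$-trap $(\mathcal G,F)$ for $\mathcal H'$, where $1/\varepsilon$ is $2^{\lfloor(n-d-2)/4\rfloor}$ or $(4/3)^{\ell(n-d,B+d)}$, respectively.

Present $s^{\mathbf T}$ for every $s\in F$ and every $\mathbf T\subseteq\mathbf P$. From then on, each conjecture $h$ satisfies $F\subseteq h_{\mathbf T}$ for at least $e+1$ sets $\mathbf T$. For $e+1$ of these sets, choose $s\in h_{\mathbf T}$ as in Definition 6(2), and present the negation of $s^{\mathbf T}$. These $e+1$ distinct statements contradict $h$, so $\Psi$ must change its mind. Together they eliminate at most $(e+1)\varepsilon|\mathcal G|$ members of $\mathcal G$. As in Lemma 7, this step can be repeated $\lceil1/((e+1)\varepsilon)\rceil-1$ times, which proves both bounds.

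Finally, if $e\le2^{n/10}$, then $d\le n/10+3$. The bound in Part 1 is then at least $2^{9n/40-n/10-O(1)}-1=\Omega(2^{n/8})$. ■

## 8. Conclusion

The quadratic mind change bound for Bayes net structure extends to mixed data, and it extends to learners that always offer a graph that fits the data. For deterministic learners it does not extend to both at once. The worst-case cost then rises to a constant fraction of all independence tests, and it stays exponential if graphs are replaced by arbitrary distributions. A polynomial bound can be recovered with committees of $\Theta(n/\log n)$ Bayes nets, and no representation of conjectures that achieves a polynomial bound is asymptotically shorter.

Two quantitative questions remain. For conjectures that are distributions, we have not determined the base of the exponential, which lies between $2^{1/4}$ and $2$. And the number of bits needed to recover a bound of $O(n^2)$ mind changes is $\Omega(n^3/\log n)$ by Corollary 18 and $O(n^3)$ by Proposition 15, which leaves a logarithmic gap.

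## References

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[2] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5(2):121–150, 1990.

[3] J. L. Balcázar, J. Castro, D. Guijarro, and H. U. Simon. The consistency dimension and distribution-dependent learning from queries. *Theoretical Computer Science*, 288(2):197–215, 2002.

[4] J. Bārzdiņš and R. Freivalds. On the prediction of general recursive functions. *Soviet Mathematics Doklady*, 13:1224–1228, 1972.

[5] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, 52(3):421–433, 1996.

[6] A. P. Dawid. Conditional independence in statistical theory. *Journal of the Royal Statistical Society, Series B*, 41(1):1–31, 1979.

[7] M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

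[8] E. M. Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.

[9] S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In *COLT*, 2021.

[10] J. Harviainen, P. Parviainen, and V. S. Sharma. Learning Bayesian and Markov networks with an unreliable oracle. arXiv:2603.09563, 2026.

[11] K. T. Kelly and C. Mayo-Wilson. Causal conclusions that flip repeatedly and their justification. In *UAI*, 2010.

[12] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[13] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

[14] W. Maass. On-line learning with an oblivious environment and the power of randomization. In *COLT*, 1991.

[15] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

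[16] O. Schulte, W. Luo, and R. Greiner. Mind change optimal learning of Bayes net structure from dependency and independency data. *Information and Computation*, 208(1):63–82, 2010.

[17] M. Studený. Conditional independence relations have no finite complete characterization. In *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*, 1992.

[18] R. Wiehagen and T. Zeugmann. Ignoring data may be the only way to learn efficiently. *Journal of Experimental and Theoretical Artificial Intelligence*, 6(1):131–144, 1994.

[19] J. Zhang, K. Shiragur, and C. Uhler. Membership testing in Markov equivalence classes via independence queries. In *AISTATS*, 2024. arXiv:2403.05759.
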